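\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[top=0.8in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\TW}{\mathbb{T}_W}
\newcommand{\hT}{\widehat{T}}
\newcommand{\tR}{\widetilde{R}}

\title{A short proof of spectral convergence\\ for Markov random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov Random Geometric Graph (MRGG), the latent points follow a random walk on the sphere $\Sp$, and the probability of an edge is a function of the latent distance. Duchemin and De Castro proved that, when this function has regularity $s$, the eigenvalues of the graph estimate those of the underlying integral operator with mean squared error $\mathcal O\big((n/\log^2 n)^{-2s/(2s+d-1)}\big)$. Their proof rests on concentration inequalities for Markov chains and for their U-statistics.

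We give an elementary proof. An inequality of Kahan for non-symmetric matrices reduces the problem to the expected squared Frobenius norms of two kernel matrices, and both are bounded directly from the definition of uniform ergodicity. The same argument removes the logarithm, needs no bound on the density of the jumps, and gives a polynomially faster rate for the matrix of connection probabilities.
\end{abstract}

\section{Introduction}

A Random Geometric Graph (RGG) assigns a hidden position to each node and connects nodes according to their distance, see~\cite{P03}. To model networks that grow with time, Duchemin and De Castro~\cite{DD22} let each new position be a random jump from the previous one. Their estimation method is built on one result, \cite[Theorem~1]{DD22}, which says that the spectrum of the graph converges at a non-parametric rate despite this dependence. The purpose of this paper is to give a short and self-contained proof of that theorem.

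\paragraph{RGGs on the Euclidean sphere.}
Let $\mathbf p:[-1,1]\to[0,1]$ be a measurable map, called the \emph{envelope function}, and let $W(x,y):=\mathbf p(\langle x,y\rangle)$. Conditionally on latent points $X_1,\dots,X_n\in\Sp$, the adjacency matrix $A$ is symmetric, has zero diagonal, and has independent entries $A_{i,j}\sim\mathrm{Ber}(W(X_i,X_j))$ for $i<j$. The two matrices of interest are
\[
T_n:=\frac1n\big(W(X_i,X_j)\big)_{i,j\in[n]}\qquad\text{and}\qquad \hT_n:=\frac1n A .
\]
Only the second one is observed.

\paragraph{Markovian latent points.}
In the MRGG model, $X_1$ has an arbitrary law and
\[
X_i=r_iX_{i-1}+\sqrt{1-r_i^2}\;Y_i,\qquad i\ge2 .
\]
Given the past, $r_i$ and $Y_i$ are independent, $Y_i$ is uniform among the unit vectors orthogonal to $X_{i-1}$, and $r_i$ has a fixed density $f_{\mathcal L}$ on $[-1,1]$, called the \emph{latitude function}. Thus $(X_i)_{i\geq1}$ is a Markov chain whose transition kernel $P$ commutes with rotations.

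\paragraph{Spectral convergence: proof strategy.}
Once $W$ is truncated to finite rank, its kernel matrix has the form $\Psi J\Psi^\top$, where $J$ is a diagonal matrix of signs. This matrix has the same non-zero eigenvalues as $J\Psi^\top\Psi$. The latter is an empirical mean along the chain, and its expectation at stationarity is the diagonal matrix of the eigenvalues we want to estimate. It is not symmetric, so the Hoffman--Wielandt inequality does not apply. However, by an inequality of Kahan~\cite{K75}, the lack of symmetry costs only a factor $\sqrt2$. What remains is to bound the variance of an empirical mean.

\paragraph{Previous works.}
For independent points, Koltchinskii and Gin\'e~\cite{KG00} introduced the scheme that we follow: truncate the kernel and control the remainder with the Hoffman--Wielandt inequality. They obtain rates from second moments, after symmetrizing the finite rank part with the square root of a Gram matrix. Their analysis was combined with concentration inequalities in~\cite{CLP19} for RGGs with independent points, and in~\cite{DD22,DDL22} for Markov chains. Bounds for individual eigenvalues can be found in~\cite{A18}.

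The work closest to ours is that of Adamczak and Bednorz~\cite{AB15}. For positive kernels, they replace the kernel matrix by an average of symmetric rank one operators, as was done for independent points in, e.g.,~\cite{RBD10}. This is the case $J=\mathrm{Id}$ above. For signed kernels, they already pass to a non-symmetric product \cite[Section~5]{AB15}. They note that the Hoffman--Wielandt inequality is then unavailable and use the continuity of eigenvalues, which gives convergence without a rate. The obstacle raised by the signs is also discussed in \cite[Section~3.2]{DDL22}, where it motivates the use of U-statistics.

Our contribution is the observation that Kahan's inequality removes this obstacle, and that one second moment bound then handles all the dependence in \cite[Theorem~1]{DD22}. The four lemmas that we use are classical, and we prove all of them.

\paragraph{Outline.}
Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:discussion} derives sharper rates and compares the proof with the original one. The lemmas are proved in the Appendix.

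\paragraph{Notations.}
We fix $d\ge3$ and write $\pi$ for the uniform probability measure on $\Sp$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle_F$. For a kernel $h:\Sp\times\Sp\to\R$, we write $\|h\|_2$ for its norm in $L^2(\pi\otimes\pi)$, and we set
\[
\|h\|_\infty:=\sup_{x,y}|h(x,y)|,\qquad T_n[h]:=\frac1n\big(h(X_i,X_j)\big)_{i,j\in[n]} .
\]
The list of eigenvalues of a matrix $M$, with algebraic multiplicities and followed by infinitely many zeros, is denoted by $\lambda(M)$. Real square summable sequences are compared with the pseudo-distance
\[
\delta_2(x,y):=\inf_{\sigma}\Big(\sum_i(x_i-y_{\sigma(i)})^2\Big)^{1/2},
\]
where $\sigma$ ranges over the finitely supported permutations.

\section{Estimation of the spectrum of the envelope function}
\label{sec:main}

Let $\TW$ be the operator $g\mapsto\int W(\cdot,y)g(y)\pi(dy)$ on $L^2(\pi)$. We recall a few standard facts from \cite[Chapter~1]{DX13}. The real spherical harmonics of degree $k$ form a space of dimension $d_k=\mathcal O(k^{d-2})$. These spaces are mutually orthogonal, and an orthonormal basis $(Y_{k,l})_{l\in[d_k]}$ of the $k$-th one satisfies
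\begin{equation}\label{eq:addition}
\sum_{l=1}^{d_k}Y_{k,l}(x)^2=d_k\qquad\text{for all }x\in\Sp .
\end{equation}
Moreover, there are real numbers $p_k^*$ such that, in $L^2(\pi\otimes\pi)$,
\[
W(x,y)=\sum_{k\ge0}p_k^*\sum_{l=1}^{d_k}Y_{k,l}(x)Y_{k,l}(y).
\]
Hence the spectrum $\lambda(\TW)$ lists $p_0^*,p_1^*,\dots$, with $p_k^*$ repeated $d_k$ times.

For an integer $R\ge0$, let $W_R$ be the sum of the terms with $k\le R$ in this series, and set
\[
\tR:=\sum_{k\le R}d_k,\qquad \tau_R:=\sum_{k\le R}d_k|p_k^*|,\qquad b_R:=\|W-W_R\|_2=\Big(\sum_{k>R}d_k|p_k^*|^2\Big)^{1/2}.
\]
We write $\lambda^R(\hT_n)$ for the $\tR$ entries of $\lambda(\hT_n)$ with largest magnitude, followed by zeros. Ties may be broken by any rule.

\paragraph{Weighted Sobolev space.}
As in~\cite{DD22}, the envelope $\mathbf p$ has \emph{regularity} $s>0$ if
\[
C_{\mathbf p}:=\sum_{k\ge0}d_k|p_k^*|^2\big(1+(k(k+d-2))^s\big)<\infty .
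\]
Since the weight of the $k$-th term is at least $k^{2s}$, this implies
\begin{equation}\label{eq:bias}
b_R^2\le C_{\mathbf p}\,(R+1)^{-2s}.
\end{equation}

\subsection{Convergence rates with dependent latent points}

\noindent\textbf{Assumption A.} The chain is uniformly ergodic: there exist $L\ge1$ and $\rho\in(0,1)$ such that
\[
|P^k(x,E)-\pi(E)|\le L\rho^k\qquad\text{for all }k\ge0,\ x\in\Sp\text{ and Borel sets }E\subset\Sp .
\]

Taking $\pi$ as the limit law is no restriction: $\pi P$ is rotation invariant, so $\pi P=\pi$. By rotation invariance again, the bound holds for every $x$ as soon as it holds for one. The assumption made in~\cite{DD22} is Assumption~A together with $\|f_{\mathcal L}\|_\infty<\infty$. We will not need this second condition.

\begin{theorem}[{\cite[Theorem~1]{DD22}}]\label{thm:main}
Suppose that Assumption~A holds and that $\mathbf p$ has regularity $s>0$. Let $R_{opt}:=\lfloor(n/\log^2n)^{\frac1{2s+d-1}}\rfloor$. Then
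\begin{align*}
\E\big[\delta_2^2(\lambda(\TW),\lambda(T_n))\big]&=\mathcal O\bigg(\Big[\frac{n}{\log^2n}\Big]^{-\frac{2s}{2s+d-1}}\bigg),\\
\E\big[\delta_2^2(\lambda(\TW),\lambda^{R_{opt}}(\hT_n))\big]&=\mathcal O\bigg(\Big[\frac{n}{\log^2n}\Big]^{-\frac{2s}{2s+d-1}}\bigg).
\end{align*}
\end{theorem}

We obtain it from a bias--variance bound with explicit constants, proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:explicit}
Suppose that Assumption~A holds. Let $n\ge1$ and $R\ge0$, and set $\Gamma:=2L/(1-\rho)$ and $\varepsilon:=(1+\tau_R)\sqrt{\Gamma/n}$. Then
\begin{align}
\E\big[\delta_2^2(\lambda(\TW),\lambda(T_n))\big]^{1/2}&\le 2b_R+3\varepsilon,\label{eq:first}\\
\E\big[\delta_2^2(\lambda(\TW),\lambda^R(\hT_n))\big]^{1/2}&\le 3b_R+4\varepsilon+15\sqrt{\tR/n}.\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Cauchy--Schwarz inequality gives $\tau_R^2\le\tR\,\|W\|_2^2\le\tR$, so that $\varepsilon^2\le4\Gamma\tR/n$. Let $1\le t\le n$ and $R=\lfloor t^{\frac1{2s+d-1}}\rfloor$. By Eq.\eqref{eq:bias} and $\tR=\mathcal O(R^{d-1})$, both expectations in Theorem~\ref{thm:explicit} are
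\begin{equation}\label{eq:tradeoff}
\mathcal O\big((R+1)^{-2s}+R^{d-1}/n\big)=\mathcal O\big(t^{-\frac{2s}{2s+d-1}}\big).
\end{equation}
For $n\geq3$, take $t=n/\log^2n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}
\label{sec:proof}

We use four lemmas, whose proofs are in Appendix~\ref{apdx:lemmas}. The first is the only place where Assumption~A is needed.

\begin{lemma}\label{lem:mixing}
Suppose that Assumption~A holds and that $X_1\sim\pi$. Every bounded measurable symmetric kernel $h$ satisfies
\[
\E\|T_n[h]\|_F^2\le\|h\|_2^2+\frac{\Gamma}{n}\|h\|_\infty^2 .
\]
\end{lemma}

\begin{lemma}[Kahan~\cite{K75}]\label{lem:kahan}
Let $K,M\in\R^{m\times m}$. If $K$ is symmetric and all the eigenvalues of $M$ are real, then $\delta_2(\lambda(K),\lambda(M))\le\sqrt2\,\|K-M\|_F$.
\end{lemma}

The other two serve only to pass from $T_n$ to the adjacency matrix.

\begin{lemma}\label{lem:trunc}
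Let $T,\hT,B\in\R^{n\times n}$ be symmetric, with $\operatorname{rank}B\le m$. Let $\hT^{(m)}$ be obtained from a spectral decomposition of $\hT$ by keeping the $m$ eigenvalues of largest magnitude (all of them if $m\ge n$). Then
\[
\|\hT^{(m)}-B\|_F\le2\|T-B\|_F+2\sqrt{2m}\,\|\hT-T\| .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Whatever the law of the latent points, $\E\|\hT_n-T_n\|^2\le25/n$.
\end{lemma}

Apply to the whole chain one independent, uniformly distributed rotation. This changes neither the inner products $\langle X_i,X_j\rangle$ nor the transition kernel, and it makes each point uniform. We may therefore assume that $X_i\sim\pi$ for all $i$.

\paragraph{Step 1: A deterministic bound.}
Let $m:=\tR$, and enumerate the pairs $(p_k^*,Y_{k,l})$ with $k\le R$ as $(\lambda_a,\varphi_a)_{a\in[m]}$. Define
\[
K:=\mathrm{Diag}(\lambda_a),\qquad J:=\mathrm{Diag}(\operatorname{sign}\lambda_a),\qquad \psi(x):=\big(\sqrt{|\lambda_a|}\,\varphi_a(x)\big)_{a\in[m]}\in\R^m,
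\]
with $\operatorname{sign}0:=1$. The definition of $W_R$, orthonormality and Eq.\eqref{eq:addition} give, in this order,
\begin{equation}\label{eq:psi}
W_R(x,y)=\psi(x)^\top J\psi(y),\qquad \int J\psi\psi^\top d\pi=K,\qquad \langle\psi(x),\psi(x)\rangle=\tau_R .
\end{equation}
Let $\Psi\in\R^{n\times m}$ have rows $\psi(X_i)^\top/\sqrt n$, and set
\[
B:=\Psi J\Psi^\top=T_n[W_R],\qquad M:=J\Psi^\top\Psi=\frac1n\sum_{i=1}^nJ\psi(X_i)\psi(X_i)^\top .
\]
These are the two products of $\Psi$ and $J\Psi^\top$, so they have the same non-zero eigenvalues. Since $B$ is symmetric, the eigenvalues of $M$ are real. By Lemma~\ref{lem:kahan} and the Hoffman--Wielandt inequality, every symmetric $S\in\R^{n\times n}$ satisfies
\begin{align}
\delta_2(\lambda(\TW),\lambda(S))&\le\delta_2(\lambda(\TW),\lambda(K))+\delta_2(\lambda(K),\lambda(M))+\delta_2(\lambda(B),\lambda(S))\notag\\
&\le b_R+\sqrt2\,\|M-K\|_F+\|S-B\|_F .\label{eq:master}
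\end{align}

\paragraph{Step 2: Bounding $\|M-K\|_F$ and $\|T_n-B\|_F$.}
Consider the kernel $h(x,y):=\langle\psi(x),\psi(y)\rangle$. We have $\|h\|_2=\|K\|_F$ by orthonormality, and
\[
\|M\|_F=\|\Psi^\top\Psi\|_F=\|\Psi\Psi^\top\|_F=\|T_n[h]\|_F .
\]
Eq.\eqref{eq:psi} shows that $\E M=K$ and, with the Cauchy--Schwarz inequality, that $|h|$ and $|W_R|$ are bounded by $\tau_R$. Applying Lemma~\ref{lem:mixing} to $h$ and then to $W-W_R$, we get
\begin{align}
\E\|M-K\|_F^2&=\E\|T_n[h]\|_F^2-\|h\|_2^2\le\varepsilon^2,\label{eq:var}\\
\E\|T_n-B\|_F^2&=\E\|T_n[W-W_R]\|_F^2\le b_R^2+\varepsilon^2 .\label{eq:rem}
\end{align}

\paragraph{Conclusion.}
Take $S=T_n$ in Eq.\eqref{eq:master}. By Minkowski's inequality and Eqs.\eqref{eq:var}--\eqref{eq:rem}, the left-hand side of Eq.\eqref{eq:first} is at most
\[
b_R+\sqrt2\,\varepsilon+(b_R+\varepsilon)\le 2b_R+3\varepsilon .
\]
Now take $S=\hT_n^{(m)}$, whose spectrum is $\lambda^R(\hT_n)$. Since $\operatorname{rank}B\le m$, Lemmas~\ref{lem:trunc} and~\ref{lem:noise} show in the same way that the left-hand side of Eq.\eqref{eq:second} is at most
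\[
b_R+\sqrt2\,\varepsilon+2(b_R+\varepsilon)+10\sqrt{2m/n}\le3b_R+4\varepsilon+15\sqrt{m/n}.
\]
This proves Theorem~\ref{thm:explicit}.\qed

\section{Discussion}
\label{sec:discussion}

\subsection{Sharper rates}

Theorem~\ref{thm:explicit} contains no logarithm. Moreover, Eq.\eqref{eq:first} involves $\tau_R^2$, which is much smaller than $\tR$ for a regular envelope. Other choices of $R$ therefore improve on Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem~\ref{thm:main}, the resolution $R_n:=\lfloor n^{\frac1{2s+d-1}}\rfloor$ gives
\[
\E\big[\delta_2^2(\lambda(\TW),\lambda^{R_n}(\hT_n))\big]=\mathcal O\big(n^{-\frac{2s}{2s+d-1}}\big).
\]
Furthermore,
\[
\E\big[\delta_2^2(\lambda(\TW),\lambda(T_n))\big]=
\begin{cases}
\mathcal O\big(n^{-\frac{2s}{d-1}}\big)&\text{if }2s<d-1,\\
\mathcal O(n^{-1}\log n)&\text{if }2s=d-1,\\
\mathcal O(n^{-1})&\text{if }2s>d-1.
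\end{cases}
\]
\end{corollary}

\begin{proof}
The first claim is Eq.\eqref{eq:tradeoff} with $t=n$. For the second, use Eq.\eqref{eq:first} with $R=\lfloor n^{\frac1{d-1}}\rfloor$. Eq.\eqref{eq:bias} gives $b_R^2\le C_{\mathbf p}\,n^{-\frac{2s}{d-1}}$, and the Cauchy--Schwarz inequality gives
\[
\tau_R^2\le C_{\mathbf p}\sum_{k=0}^R\frac{d_k}{1+k^{2s}}=\mathcal O\Big(\sum_{k=1}^Rk^{d-2-2s}\Big).
\]
In the three cases, the last sum is respectively $\mathcal O(n^{1-\frac{2s}{d-1}})$, $\mathcal O(\log n)$ and $\mathcal O(1)$.
\end{proof}

\noindent\textbf{Remark.} Independent uniform points form a special case of the model. For them, \cite[Proposition~4]{CLP19} bounds the second expectation by $\mathcal O\big((n/\log n)^{-\frac{2s}{2s+d-1}}\big)$. Corollary~\ref{cor:rates} improves this exponent for every $s>0$.

\subsection{Comparison with the original proof}

The proof in~\cite{DD22} first establishes tail bounds and then deduces the bounds in expectation. The table lists its ingredients and what replaces them here.

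\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.3cm}p{7.3cm}l}
\toprule
Term & Tool used in~\cite{DD22} & Here\\
\midrule
Remainder $W-W_R$ & Concentration of U-statistics of Markov chains~\cite{DDL23} & Lemma~\ref{lem:mixing}\\
Gram matrix of the harmonics & Spectral gap, Bernstein's inequality for Markov chains~\cite{JSF18} and a covering argument & Lemma~\ref{lem:mixing}\\
Finite rank spectrum & Square root of the Gram matrix and \cite[Eq.~(4.8)]{KG00} & Lemma~\ref{lem:kahan}\\
Truncation of $\hT_n$ & \cite[Proposition~15]{CLP19} & Lemma~\ref{lem:trunc}\\
Edge noise & Norm bound of Bandeira and van Handel~\cite{BvH16} & Lemma~\ref{lem:noise}\\
\bottomrule
\end{tabular}
\end{center}

\noindent The main saving is in the first two rows, where we need no concentration inequality for dependent variables.

\subsection{Concluding remarks}

The Bernstein step of~\cite{DD22} uses the statement, from Appendix~B.3 of that paper, that the absolute spectral gap of the chain equals $1$. This fails whenever $\E[r_2]\neq0$, because linear functions have mean zero and are eigenfunctions of $P$ with eigenvalue $\E[r_2]$. The proof above does not use the spectral gap, so it confirms that Theorem~\ref{thm:main} is unaffected.

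Like Theorem~\ref{thm:main}, our results are bounds in expectation. We do not reprove the intermediate tail bound \cite[Theorem~5]{DD22}, which that paper also uses in its analysis of the latent distances.

\appendix

\bigskip
\noindent\textbf{Guidelines for the Appendix.} Section~\ref{apdx:tools} states the textbook results that we use without proof. Section~\ref{apdx:lemmas} proves Lemmas~\ref{lem:mixing} to~\ref{lem:noise}.

\section{Useful results}
\label{apdx:tools}

The first four facts can be found in~\cite{HJ13}, and the last two in~\cite{V18}.
\begin{itemize}
\item For $U\in\R^{n\times m}$ and $V\in\R^{m\times n}$, the matrices $UV$ and $VU$ have the same non-zero eigenvalues, with the same algebraic multiplicities.
\item (Schur.) A real square matrix whose eigenvalues are all real is orthogonally similar to an upper triangular matrix.
\item (Hoffman--Wielandt~\cite{HW53}.) Symmetric matrices $S,S'$ of the same size satisfy $\delta_2(\lambda(S),\lambda(S'))\le\|S-S'\|_F$.
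\item (Eckart--Young.) With the notations of Lemma~\ref{lem:trunc}, $\hT^{(m)}$ minimizes $\|\hT-B\|_F$ among the matrices $B$ of rank at most $m$.
\item (Hoeffding.) If $Z$ is a sum of independent centered variables with values in intervals of lengths $c_1,c_2,\dots$, and if $\sum_ic_i^2\le v$, then $\mathbb P(|Z|>t)\le2e^{-2t^2/v}$ for all $t>0$.
\item The unit sphere of $\R^n$ has a $\frac14$-net with at most $9^n$ points.
\end{itemize}

\section{Proofs of the four lemmas for Theorem~\ref{thm:explicit}}
\label{apdx:lemmas}

\subsection{Proof of Lemma~\ref{lem:mixing}}

Let $i\le j$. Since $0\le h^2\le\|h\|_\infty^2$, Assumption~A gives
\[
\E\big[h(X_i,X_j)^2\big]=\int\pi(dx)\int P^{j-i}(x,dy)\,h(x,y)^2\le\|h\|_2^2+L\rho^{j-i}\|h\|_\infty^2 .
\]
The case $i>j$ follows by symmetry of $h$. Average over $(i,j)\in[n]^2$ and use $\sum_{i,j}\rho^{|i-j|}\le2n/(1-\rho)$.\qed

\subsection{Proof of Lemma~\ref{lem:kahan}}

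Conjugating $K$ and $M$ by the same orthogonal matrix, we may assume that $M$ is upper triangular. Its diagonal part $D$ is then a symmetric matrix with the same eigenvalues as $M$. Since $K$ is symmetric and $M_{a,b}=0$ for $a>b$, the Hoffman--Wielandt inequality gives
\[
\delta_2^2(\lambda(K),\lambda(M))\le\|K-D\|_F^2=\sum_a(K-M)_{a,a}^2+2\sum_{a>b}(K-M)_{a,b}^2 .
\]
The right-hand side is at most $2\|K-M\|_F^2$.\qed

\subsection{Proof of Lemma~\ref{lem:trunc}}

This is the usual argument for least squares under a rank constraint, cf.~\cite{BSW11}. Let $D:=\hT^{(m)}-B$. The Eckart--Young theorem gives $\|(\hT-B)-D\|_F^2\le\|\hT-B\|_F^2$. Expanding the square, we get
\[
\|D\|_F^2\le2\langle D,T-B\rangle_F+2\langle D,\hT-T\rangle_F .
\]
The first inner product is at most $\|D\|_F\|T-B\|_F$. The symmetric matrix $D$ has at most $2m$ non-zero eigenvalues $\mu_a$, so the second one is at most $\sum_a|\mu_a|\,\|\hT-T\|\le\sqrt{2m}\,\|D\|_F\|\hT-T\|$. If $D\ne0$, divide by $\|D\|_F$; otherwise there is nothing to prove.\qed

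\subsection{Proof of Lemma~\ref{lem:noise}}

We use the standard net argument, cf.~\cite[Section~4.4]{V18}. Work conditionally on the latent points and let $N:=A-\E A$. For a unit vector $u$, the terms of $u^\top Nu=\sum_{i<j}2u_iu_jN_{i,j}$ are independent, centered, and lie in intervals of lengths $2|u_iu_j|$. Since $\sum_{i<j}4u_i^2u_j^2\le2$, Hoeffding's inequality gives $\mathbb P(|u^\top Nu|>\sqrt t)\le2e^{-t}$.

Let $Q$ be a $\frac14$-net of the unit sphere of $\R^n$ with at most $9^n$ points. Replacing $u$ by a nearest point of $Q$ changes $u^\top Nu$ by at most $\|N\|/2$, so that $\|N\|\le2\max_{u\in Q}|u^\top Nu|$. Hence $\mathbb P(\|N\|^2>4t)\le2\cdot9^ne^{-t}\le e^{3n-t}$, and
\[
\E\|N\|^2\le4\int_0^\infty\min(1,e^{3n-t})\,dt=4(3n+1)\le16n .
\]
Finally, $n(\hT_n-T_n)=N-\mathbf p(1)\,\mathrm{Id}_n$, which gives $\E\|\hT_n-T_n\|^2\le(4\sqrt n+1)^2/n^2\le25/n$. This bound does not depend on the latent points, so it also holds unconditionally.\qed

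\end{document}
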